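# A short proof of the semilocal convergence of the double step Secant method under Lipschitz and center-Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the semilocal convergence theorem of Kumar, Gupta, Martínez and Singh for the double step Secant method in Banach spaces. The theorem assumes Lipschitz and center-Lipschitz conditions on the divided differences and smallness conditions on the initial data. It also needs the existence ball to lie in the domain. The original proof bounds the majorizing sequences by means of geometric sums, a sequence of recurrent functions and their limit. Here these are replaced by one linear identity, which shows that an explicit upper bound for the sequences never increases. The convergence conditions, error bounds and existence-uniqueness regions are unchanged. Two scalar examples illustrate the statement and the proof.

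**Keywords** Semilocal convergence; Double step Secant method; Divided differences; Majorizing sequences; Nested intervals

**Mathematics Subject Classification (2020)** 47J25 · 65J15

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces and let $H:\mathcal D\subseteq\mathcal X\to\mathcal Y$ be continuous. We seek a locally unique solution $\rho^*$ of

$$H(x)=0. \tag{1}$$

A semilocal convergence theorem uses information at the starting points to prove that $\rho^*$ exists and that an iteration converges to it. The model is Kantorovich's theorem on Newton's method [2–4]. Secant-type methods replace the derivative by a divided difference. This is a map $(x,y)\mapsto[x,y;H]$ from $\mathcal D\times\mathcal D$ to the space $L(\mathcal X,\mathcal Y)$ of bounded linear operators such that

$$[x,y;H](x-y)=H(x)-H(y). \tag{2}$$

Given $x_0,y_0\in\mathcal D$, the double step Secant method sets $A_n=[x_n,y_n;H]$ and

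$$x_{n+1}=x_n-A_n^{-1}H(x_n),\qquad y_{n+1}=x_{n+1}-A_n^{-1}H(x_{n+1}),\qquad n\ge0. \tag{3}$$

Potra and Pták [5] studied a double step Secant method by nondiscrete induction. Ren and Argyros [6] analyzed (3) under Lipschitz and center-Lipschitz conditions. Kumar, Gupta, Martínez and Singh [1] refined that analysis by giving each argument of the divided difference its own constants. Their proof uses the technique of recurrent functions of Argyros and Hilout (see, for example, [7]). Later, Argyros and George [8] obtained smaller constants by restricting the domain. Gupta and Jaiswal [9] treated nondifferentiable operators by recurrence relations, with different hypotheses and error bounds.

The purpose of this note is to prove the main theorem of [1], together with the lemma on which it rests, in a simpler way. The difficult point is that the majorizing sequences remain defined and bounded. We attach to each term $l_n$ the number $u_n=l_n+(l_{n+1}-l_n)/(1-\xi)$, where $\xi$ is the contraction factor used in [1]. One identity then controls both substeps and shows that the intervals $[l_n,u_n]$ are nested.

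The idea of a hypothesis that reproduces itself on nested regions goes back to Kantorovich (see [3]). In the language of [5], $t/(1-\xi)$ is the estimate function of the linear rate $t\mapsto\xi t$. The comparison of iterates with a majorizing sequence is classical [4], and the sequences and convergence conditions below are those of [1]. Our contribution is the argument that bounds these sequences.

Section 2 contains the complete proof. Section 3 compares the statement and the proof with those of [1]. Section 4 gives two examples, and Section 5 concludes.

## 2 Semilocal convergence of the double step Secant method

Fix $k,k_0,k_1>0$ and $k_2,\eta,s\ge0$. Following [1], we write $(H,x_0,y_0)\in\mathcal C(k,k_0,k_1,k_2,\eta,s)$ when $x_0,y_0\in\mathcal D$ and, for all $x,y,v,w\in\mathcal D$,

1. $\|x_0-y_0\|\le s$;
2. $A_0^{-1}\in L(\mathcal Y,\mathcal X)$;
3. $\|A_0^{-1}H(x_0)\|\le\eta$;
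4. $\|A_0^{-1}([x,y;H]-A_0)\|\le k_0\|x-x_0\|+k\|y-y_0\|$;
5. $\|A_0^{-1}([x,y;H]-[v,w;H])\|\le k_1\|x-v\|+k_2\|y-w\|$.

The closed ball with center $x_0$ and radius $R$ is denoted by $\overline{\mathcal B}(x_0,R)$. Put

$$d(l,r)=1-k_0l-k(r+s),$$

which is decreasing in both variables. The majorizing sequences of [1] are given by $l_0=0$, $r_0=s$, $l_1=\eta$ and

$$r_{n+1}=l_{n+1}+\frac{c_n}{d_n}\,a_n,\qquad l_{n+2}=l_{n+1}+\frac{c_n}{d_{n+1}}\,a_n,\qquad n\ge0, \tag{4}$$

where $a_n=l_{n+1}-l_n$ and

$$c_0=k_0\eta+ks,\quad d_0=1;\qquad c_n=k_1a_n+k_2(r_n-l_n),\quad d_n=d(l_n,r_n)\quad(n\ge1).$$

The polynomial $kt^3+k_0t^2+(k_1+k_2)(t-1)$ is strictly increasing on $[0,1]$ and changes sign there. Its root $\xi\in(0,1)$ satisfies

$$\frac{k_0\xi^2+k\xi^3}{1-\xi}=k_1+k_2. \tag{5}$$

**Lemma 1** *Let $l^{**}=\eta/(1-\xi)$ and suppose that*

$$d_1>0,\qquad c_0/d_1\le\xi,\qquad d(l^{**},l^{**})>0. \tag{6}$$

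*Then, for every $n\ge0$,*

$$d_{n+1}>0\qquad\text{and}\qquad l_{n+1}\le r_{n+1}\le l_{n+2}\le l_{n+1}+\xi a_n. \tag{7}$$

*The sequences $\{l_n\}_{n\ge0}$ and $\{r_n\}_{n\ge1}$ are nondecreasing and have a common limit $l^*\in[\eta,l^{**}]$.*

**Proof:** Put

$$u_n=l_n+\frac{a_n}{1-\xi}=l_{n+1}+\frac{\xi a_n}{1-\xi}.$$

Then $u_0=l^{**}$, and the last inequality in (7) says exactly that $u_{n+1}\le u_n$.

For $n=0$, (7) follows from (4) and (6), because $0<d_1\le1=d_0$. Let $n\ge1$ and assume (7) for all smaller indices. Then $u_n\le u_0$, so $d(u_n,u_n)>0$. Also $l_n\le r_n\le l_{n+1}$, so $0\le c_n\le(k_1+k_2)a_n$.

Write $p=l_{n+1}+\xi a_n$. Since $u_n-l_{n+1}=\xi a_n/(1-\xi)$ and $u_n-p=\xi^2a_n/(1-\xi)$, equation (5) gives

$$\xi\,d(l_{n+1},p)=\xi\,d(u_n,u_n)+(k_1+k_2)a_n>c_n. \tag{8}$$

As $l_n\le l_{n+1}$ and $r_n\le p$, (8) yields $c_n<\xi d_n$. Hence $l_{n+1}\le r_{n+1}\le p$ by (4). With this bound on $r_{n+1}$, (8) yields $c_n<\xi d_{n+1}\le\xi d_n$. Hence $d_{n+1}>0$, and $r_{n+1}\le l_{n+2}\le p$ by (4). This proves (7).

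The last assertion follows from (7) and $l_n\le u_n\le l^{**}$. ∎

**Theorem 1** *Let $(H,x_0,y_0)\in\mathcal C(k,k_0,k_1,k_2,\eta,s)$, let (6) hold, and let $\overline{\mathcal B}(x_0,l^*)\subseteq\mathcal D$. Then the iteration (3) is well defined. The sequences $\{x_n\}_{n\ge0}$ and $\{y_n\}_{n\ge1}$ lie in $\overline{\mathcal B}(x_0,l^*)$ and converge to a solution $\rho^*$ of (1), which is the only solution in that ball. For all $n\ge0$,*

$$\|y_n-x_n\|\le r_n-l_n,\qquad\|x_{n+1}-x_n\|\le l_{n+1}-l_n,\qquad\|\rho^*-x_n\|\le l^*-l_n. \tag{9}$$

*Moreover, if $R>l^*$ and $k_0l^*+k(R+s)<1$, then $\rho^*$ is the only solution in $\overline{\mathcal B}(x_0,R)\cap\mathcal D$.*

**Proof:** We use the Banach lemma: a bounded linear operator $T$ on $\mathcal X$ with $\|I-T\|\le q<1$ is invertible, and $\|T^{-1}\|\le1/(1-q)$. Let $x,y\in\mathcal D$ satisfy $\|x-x_0\|\le l$ and $\|y-x_0\|\le r$. Conditions 1 and 4 give $\|I-A_0^{-1}[x,y;H]\|\le1-d(l,r)$. Therefore

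$$d(l,r)>0\quad\Longrightarrow\quad[x,y;H]\text{ is invertible and }\|[x,y;H]^{-1}A_0\|\le\frac1{d(l,r)}. \tag{10}$$

We show by induction that $x_n,y_n\in\mathcal D$, that $A_n$ is invertible, and that

$$\|y_n-x_n\|\le r_n-l_n,\qquad\|A_n^{-1}A_0\|\le1/d_n,\qquad\|x_{n+1}-x_n\|\le a_n. \tag{11}$$

For $n=0$ these are conditions 1, 2 and 3. Assume them up to $n$. Summing gives $\|x_{n+1}-x_0\|\le l_{n+1}\le l^*$, so $x_{n+1}\in\mathcal D$. By (2) and (3),

$$\|A_0^{-1}H(x_{n+1})\|=\|A_0^{-1}([x_{n+1},x_n;H]-A_n)(x_{n+1}-x_n)\|\le c_na_n, \tag{12}$$

where we used condition 4 if $n=0$ and condition 5 if $n\ge1$. Hence

$$\|y_{n+1}-x_{n+1}\|\le c_na_n/d_n=r_{n+1}-l_{n+1}.$$

Thus $\|y_{n+1}-x_0\|\le r_{n+1}\le l^*$, and $y_{n+1}\in\mathcal D$. By (10), $A_{n+1}$ is invertible with $\|A_{n+1}^{-1}A_0\|\le1/d_{n+1}$. Now (12) gives $\|x_{n+2}-x_{n+1}\|\le c_na_n/d_{n+1}=a_{n+1}$, which completes the induction.

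By (11), $\|x_m-x_n\|\le l_m-l_n$ for $m\ge n$. So $\{x_n\}$ converges to some $\rho^*\in\overline{\mathcal B}(x_0,l^*)$, and (9) holds. Since $r_n-l_n\to0$, also $y_n\to\rho^*$. Since $c_na_n\to0$ and $H$ is continuous, (12) gives $H(\rho^*)=0$.

Finally, suppose that $d(l^*,R)>0$, and let $z\in\overline{\mathcal B}(x_0,R)\cap\mathcal D$ solve (1). The operator $[\rho^*,z;H]$ is invertible by (10) and maps $\rho^*-z$ to $0$ by (2). Hence $z=\rho^*$. This proves both uniqueness statements, because $d(l^*,l^*)\ge d(l^{**},l^{**})>0$. ∎

## 3 Comparison with the earlier analysis

We use the numbering of the authors' manuscript of [1]. The recursion (4) is (6)–(8) there, and the last two conditions in (6) are (10) and the upper bound in (11) there. The chain (7) contains the three inequalities (12) there, and the bounds (9) are (22)–(23) there. So Section 2 proves both Lemma 1 and Theorem 1 of [1].

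Our statement makes three points explicit, and each is needed for the theorem to be true.

- **The denominator $d_1$ is positive.** Suppose that $d_1<0$ and $d(l^{**},l^{**})>0$. Then $\eta>0$, since these two numbers coincide when $\eta=0$. So $l_2<l_1$, and the bound $\|x_2-x_1\|\le l_2-l_1$ is impossible.
- **The ball $\overline{\mathcal B}(x_0,l^*)$ lies in $\mathcal D$.** In [1] this is left to a suitable choice of starting points. Without it, (1) may have no solution (Example 1).
- **The monotonicity and boundedness claims for $r_n$, and the location of $y_n$, start at $n=1$.** They can fail for the given data $r_0$ and $y_0$ (Example 1). The bounds (9) do hold from $n=0$.

Table 1 lists the steps that have been removed or merged. The main saving is in the lemma. The proof in [1] estimates the $n$-th step in terms of the initial data, which leaves a different polynomial inequality to be verified for each $n$. Identity (8) involves only the current step and has the same form for every $n$.

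**Table 1** Steps of the two proofs

| Task | Proof in [1] | Section 2 |
|---|---|---|
| Bounding $l_n$ and $r_n$ | Bounds $\xi^n\eta$ and two geometric sums | $u_{n+1}\le u_n$ |
| Bounding the step ratios by $\xi$ | Functions $f_n$, a relation between $f_n$ and $f_{n+1}$, and the limit $f_\infty$ | Identity (8) |
| The case $\eta=0$ | Treated separately | No case distinction |
| Induction on the iterates | Cases $n=0$, $n=1$ and $n\ge2$ | One step, starting from conditions 1–3 |
| Residual estimate | Derived four times | Derived once, in (12) |

**Remark 1** For the same reason, the induction can start at any index. Theorem 1 remains true if (6) is replaced by

$$d_1,\dots,d_N>0\quad\text{and}\quad d(u_N,u_N)>0\qquad\text{for some }N\ge1. \tag{13}$$

Indeed, $l_1\le r_1\le l_2$ as before. If $1\le n<N$ and $l_n\le r_n\le l_{n+1}$, then (4) gives in turn $r_{n+1}\ge l_{n+1}$, $d_{n+1}\le d_n$ and $r_{n+1}\le l_{n+2}$. So $l_N\le r_N\le l_{N+1}$, and the inductive step of Lemma 1 applies for $n\ge N$ with $u_N$ in place of $u_0$.

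Consequently all $d_n$ are positive, and the sequences interlace and converge to some $l^*\le u_N$ with $d(l^*,l^*)>0$. The proof of Theorem 1 uses nothing else about them. Conversely, these properties imply $u_n\to l^*$, and hence (13) for all large $N$. Criteria tested at a later index are known for Newton's method [10].

## 4 Numerical examples

In both examples $\mathcal X=\mathcal Y=\mathbb R$ and $k=k_0=k_1=k_2$. Then $\xi\approx0.6506$ is the root of $t^3+t^2+2t-2$, and $3/5<\xi<2/3$.

**Example 1** Let $H(x)=x-1$, $[x,y;H]=1$, $x_0=0$ and $y_0=-4$. Take $\eta=1$, $s=4$ and all four constants equal to $0.01$. Then $c_0=0.05$, $d_1=0.9395$, $l^{**}<3$ and $d(l^{**},l^{**})>0.9$, so (6) holds.

For $\mathcal D=\mathbb R$, Theorem 1 applies, although $\|y_0-x_0\|=r_0>l^{**}$. For $\mathcal D=(-5,1/2)$, every hypothesis except the inclusion of the ball holds, and (1) has no solution in $\mathcal D$.

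**Example 2** Let $H(x)=x^2-\theta$ on $\mathbb R$, with $[x,y;H]=x+y$ and $x_0=y_0=1$. Take $s=0$, $\eta=|1-\theta|/2$ and all four constants equal to $1/2$, so that $d(u,u)=1-u$.

For $\theta=1/3$ we have $d_1=23/36$, $c_0/d_1=6/23$ and $l^{**}<1$, so (6) holds. Table 2 shows the nested intervals $[l_n,u_n]$ that enclose $l^*$. The true distance $|\rho^*-x_0|$ is about $0.4226$.

**Table 2** The sequences for $\theta=1/3$, rounded to four decimals

| $n$ | $l_n$ | $r_n$ | $u_n$ |
|---|---|---|---|
| 0 | 0 | 0 | 0.9541 |
| 1 | 0.3333 | 0.3889 | 0.5822 |
| 2 | 0.4203 | 0.4300 | 0.4511 |
| 3 | 0.4311 | 0.4313 | 0.4316 |

For $\theta=1/5$ we have $l^{**}>1$, so (6) fails. However, $d_1=14/25$, $a_1=1/7$ and $u_1<2/5+3/7<1$. Thus (13) holds with $N=1$, and the method converges by Remark 1.

## 5 Conclusions

The semilocal convergence theorem of [1] has been proved with its original convergence conditions, error bounds and existence-uniqueness regions, and with its tacit requirements stated. The majorizing sequences are controlled by the single identity (8), without recurrent functions. The iterates are then controlled by one bound on inverses and one bound on residuals. The only outside result used is the Banach lemma.
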